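\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hmargin=28mm,vmargin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Smallest Prediction Sets in Metric Spaces\\via the Inflation Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal methods give valid prediction sets for responses in metric spaces. We determine how small such sets can be. A general metric space has no volume, so we measure a set by the radius needed to cover it with $K$ balls, and we compare it with the best of all Borel sets under the true law. In every unbounded separable space, the best factor attainable uniformly over all laws equals a geometric invariant $c_\Omega\in[1,2]$, whatever $K$ and the coverage level. This inflation constant is $1$ for Hadamard spaces, spaces of negative type, and covariance operators under the Bures--Wasserstein metric. It is $2$ for curves under the supremum norm. For distributions under the $2$-Wasserstein metric it is $1$ on the line and exactly $\sqrt2$ in dimension three or more, where no sample size removes the loss. With $p$ covariates and a Lipschitz conditional law, we construct conformal sets that are conditionally valid and attain these factors without entropy conditions. The minimax rate is $n^{-1/(p+3)}$ over Hadamard spaces and $n^{-1/(p+4)}$ over spaces of negative type, up to logarithms.
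\end{abstract}

\noindent\textbf{Keywords:} Conformal prediction, Covering radius, Minimax optimality, Random object, Wasserstein space

\section{Introduction}\label{sec:intro}

Conformal prediction turns exchangeable observations into a set $\hat C(X_0)$ for a new response $Y_0$ such that
\begin{equation}\label{eq:marginal}
\PP\{Y_0\in\hat C(X_0)\}\ge1-\alpha
\end{equation}
under every distribution \citep{vovk2005}. The whole response space also satisfies \eqref{eq:marginal}, so the usefulness of a method depends on the size of its sets. For Euclidean responses, size means Lebesgue measure. Volume optimality has been established under smoothness of the density \citep{lei2013,lei2014}, and for arbitrary laws relative to classes of finite VC dimension \citep{scott2006,gao2025}. These guarantees need sample sizes that grow with the dimension of the response.

Distributions, covariance operators, trees and networks take values in metric spaces that often have neither a finite dimension nor a reference measure. For such responses, \citet{lugosi2025} calibrate balls around an estimated Fr\'echet mean, and \citet{zhou2025} compare distance profiles. \citet{qiu2026} rank candidates by the expected local radius (ELR) under the conditional law, a version of the distance to a measure \citep{chazal2011}, so that their sets can follow several modes. They prove marginal and asymptotic conditional validity and examine size by simulation. Their aim of informative sets without densities or linear structure raises the question studied here. In a given metric space, how close can a valid procedure come to the smallest set that one could report if the law were known?

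We measure a set by the smallest radius at which $K$ balls cover it. This is the accuracy with which $K$ representative objects describe the future response. It uses only the metric, allows several modes, and is the inverse of a covering entropy of the kind studied by \citet{posner1967}. The closest earlier results concern clustering from samples. \citet{alon2003} found a threshold at the factor two when testing clusterability in general metrics. Euclidean core-sets give the factor $1+\varepsilon$ with no dependence on dimension \citep{badoiu2003,ding2020}. Finding a set of nearly maximal probability in a given class is also the learning problem of \citet{bendavid2019}. To our knowledge, the best factor in a given non-Euclidean space has not been identified.

We make three contributions. First, we identify this factor. It is an invariant $c_\Omega$ of the finite configurations in the space, which we call the inflation constant. Every larger factor is attainable for all $K$ and $\alpha$. In an unbounded space, no smaller factor is attainable for any $K$ or $\alpha$.

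Second, we evaluate $c_\Omega$ for the main spaces of object data analysis. Three kinds of behavior occur.
\begin{enumerate}
\item[(1)] \emph{No loss.} We have $c_\Omega=1$ for Hadamard spaces and spaces of negative type. The same holds for the nonnegatively curved Bures--Wasserstein space of covariance operators, even in infinite dimension.
\item[(2)] \emph{An intermediate loss.} For distributions on $\R^k$, $k\ge3$, under the $q$-Wasserstein metric with $1<q\le2$, we have $c_\Omega=2^{1/q}$. For unlabeled networks, $c_\Omega\ge\sqrt2$.
\item[(3)] \emph{The largest loss.} Under the supremum norm or the operator norm, $c_\Omega=2$. A distribution-free prediction band for curves must sometimes be almost twice as wide as the best band.
\end{enumerate}

Third, we attain these factors conditionally on covariates while keeping \eqref{eq:marginal}. We give explicit rates whose constants do not involve the dimension of the response, and matching lower bounds, up to logarithms, for two classes of spaces.

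Section~\ref{sec:radius} defines the size criterion and the inflation constant. Section~\ref{sec:method} constructs the prediction sets, Section~\ref{sec:theory} states the main theorems, and Section~\ref{sec:discussion} discusses their limits. All proofs are in the supplementary material that follows.

\section{Covering radius and the inflation constant}\label{sec:radius}

Throughout, $(\Omega,d)$ is a separable metric space. The radius of a finite set or tuple $A$ is $\rad(A)=\inf_{\omega\in\Omega}\max_{a\in A}d(a,\omega)$, so that $\diam(A)/2\le\rad(A)\le\diam(A)$. The empty set has radius zero. For $C\subset\Omega$, define the \emph{covering radius}
\[
e_K(C)=\sup_{A\subset C\text{ finite}}\ \min_{A=A_1\cup\dots\cup A_K}\ \max_{j\le K}\rad(A_j).
\]
Working with finite subsets avoids assuming that optimal centers exist. If $C^t=\{y:d(y,C)\le t\}$, then $e_K(C^t)\le e_K(C)+t$. The \emph{oracle radius} of a Borel law $P$ is
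\[
r_K(P,\tau)=\inf\{e_K(C):C\text{ Borel},\ P(C)\ge\tau\},
\]
with $r_K(P,\tau)=\infty$ for $\tau>1$. The competing sets may have any shape.

A procedure maps $n$ independent draws from $P$, and possibly auxiliary randomness, to a Borel set $\hat C$. We call $c\ge1$ \emph{attainable for $(K,\alpha)$} if, for all $\gamma\in(0,\alpha]$ and $\eta\in(0,1)$, there are a sample size $n$ and a procedure such that, for every $P$, with probability at least $1-\eta$,
\begin{equation}\label{eq:attain}
P(\hat C)\ge1-\alpha\qquad\text{and}\qquad e_K(\hat C)\le c\,r_K(P,1-\alpha+\gamma).
\end{equation}
The slack $\gamma$ is needed even for two-point laws, since a sample cannot tell whether an atom has mass just above or just below $1-\alpha$.

We first assess ELR sets by this criterion. Following \citet{qiu2026}, let $Q(\omega,\cdot)$ be the quantile function of $d(Y,\omega)$ and $R_\beta(\omega)=\beta^{-1}\int_0^\beta Q(\omega,\tau)\,\mathrm d\tau$. Let $C_\beta$ be the smallest sublevel set of $R_\beta$ with probability at least $1-\alpha$.

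\begin{proposition}[Size of ELR sets]\label{prop:elr}\leavevmode
\begin{enumerate}
\item[(a)] If $\beta\le\gamma/K$, $0<\varepsilon<1$ and $L\ge1/(\varepsilon\beta)$, then $e_L(C_\beta)\le4(1-\varepsilon)^{-1}r_K(P,1-\alpha+\gamma)$.
\item[(b)] Let $\Omega=\ell_2$, $\beta<1-\alpha$ and $c<\sqrt2$. There is a law with $r_1(P,1)\le1$ and $e_L(C_\beta)>c$ for every $L$.
\end{enumerate}
\end{proposition}

Thus ELR sets are within a constant factor of the oracle in every space, provided extra balls are allowed. In Hilbert space they can lose a factor $\sqrt2$ even when $P$ is known. To separate the loss due to a method from the loss due to the space, define
\begin{equation}\label{eq:Delta}
\Delta_m(c)=\sup\ \E\Big[\inf_{\omega\in\Omega}\PP\big\{d(Z_0,\omega)>c\rad(Z_0,\dots,Z_m)\,\big|\,Z_1,\dots,Z_m\big\}\Big],
\end{equation}
where the supremum is over exchangeable vectors $(Z_0,\dots,Z_m)$ in $\Omega$ that take finitely many values. The \emph{inflation constant} is
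\[
c_\Omega=\inf\Big\{c\ge1:\inf_m\Delta_m(c)=0\Big\}.
\]
It measures how well a hidden member of a configuration can be located from the others, in units of the radius of the configuration. The quantity $\Delta_m(c)$ is nonincreasing in $c$. It is also nonincreasing in $m$, since an extra point adds information and cannot reduce the radius. The choice $\omega=Z_1$ gives $\Delta_1(2)=0$, so $1\le c_\Omega\le2$.

\section{Radius-based prediction in metric spaces}\label{sec:method}

\subsection{Center codes}

Let $\mathcal H$ be the closure of $\{d(\cdot,\omega):\omega\in\Omega\}$ under pointwise convergence in $[0,\infty]$. Each $h\in\mathcal H$ is either $1$-Lipschitz or identically infinite. Convergence on a countable dense set implies convergence everywhere, so $\mathcal H$ is compact and metrizable. We regard its elements as generalized centers and identify $\omega$ with $d(\cdot,\omega)$. Every finite subset of $\{h\le t\}$ has radius at most $t$. Hence
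\begin{equation}\label{eq:sublevel}
e_K\big(\{\min_{j\le K}h_j\le t\}\big)\le t.
\end{equation}

Fix $N\ge3$. A \emph{center code} with factor $c$, length $m$ and slack $\zeta$ consists of Borel maps $\Phi_1,\dots,\Phi_N:\Omega^m\to\mathcal H$, possibly randomized, with the following property. For every nonempty multiset $A$ of at most $N$ points there is a tuple $b\in A^m$ such that, with probability at least $1-2^{-N}$, some $h=\Phi_l(b)$ satisfies $h\le c\rad(A)$ on all but a fraction $\zeta$ of $A$. This is an approximate form of sample compression \citep{littlestone1986}.

We use four classes of spaces.
\begin{itemize}
\item \emph{Hadamard spaces} are complete geodesic spaces of global nonpositive curvature \citep{sturm2003}. They include Hilbert spaces, phylogenetic tree spaces, and positive-definite matrices under the affine-invariant or log-Cholesky metric.
\item A space has \emph{negative type} if $e^{-d/r}$ is a positive-definite kernel for all $r>0$. Examples are $L^1$ and spheres with geodesic distance.
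\item The \emph{Wasserstein space} $\mathcal W_q(\R^k)$ consists of the laws on $\R^k$ with finite $q$th moment, under the $q$-Wasserstein metric. The space $\mathcal W_2(\R)$ is Hadamard.
\item The \emph{Bures--Wasserstein space} consists of the nonnegative trace-class operators on a separable Hilbert space, under the $2$-Wasserstein distance between the corresponding centered Gaussian laws.
\end{itemize}

\begin{proposition}[Existence of center codes]\label{prop:codes}
Let $0<\varepsilon\le1$ and $N\ge5/\varepsilon$. There are codes with slack zero and
\begin{enumerate}
\item[(a)] factor $2$ and length $1$, in every space;
\item[(b)] factor $1+\varepsilon$ and length at most $4/\varepsilon$, in every Hadamard space;
\item[(c)] factor $1+7\varepsilon$ and length at most $105/\varepsilon^2$, in the Bures--Wasserstein space;
\item[(d)] factor $2^{1/q}+\varepsilon$ and length at most $1+8\varepsilon^{-2}\log N$, in $\mathcal W_q(\R^k)$ for $1\le q\le2$.
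\end{enumerate}
Moreover, {\rm(e)} in every space, for all $c>c_\Omega$ and $\zeta>0$, there are codes with factor $c$ and slack $\zeta$ whose length does not depend on $N$.
\end{proposition}

\subsection{Fitting and calibration}

Algorithm~\ref{alg:main} uses a code to generate candidate centers from one half of the sample. It selects $K$ of them and calibrates a common radius on the other half.

\begin{algorithm}[ht]
\caption{Prediction set from a center code}\label{alg:main}
\begin{algorithmic}[1]
\Require Responses $Y_1,\dots,Y_{2N}$; $K$, $\alpha$, $\eta$; a code with length $m$ and slack $\zeta$
\Ensure A closed prediction set $\hat C$
\State Put $\lambda=K(m+1)\log N+\log(5/\eta)$ and $u=\sqrt{\lambda/N}$. If $5u+\zeta>\alpha$, return $\Omega$.
\State Form the candidates $\Phi_l(Y_{i_1},\dots,Y_{i_m})$ for all $l,i_1,\dots,i_m\in\{1,\dots,N\}$.
\State Among the functions $g=\min_{j\le K}h_j$ built from $K$ candidates, let $\hat g$ minimize the empirical $(1-\alpha+4u)$-quantile of $g(Y_1),\dots,g(Y_N)$.
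\State Let $\hat t$ be the empirical $(1-\alpha+u)$-quantile of $\hat g(Y_{N+1}),\dots,\hat g(Y_{2N})$.
\State Return $\hat C=\{y:\hat g(y)\le\hat t\}$.
\end{algorithmic}
\end{algorithm}

No code is needed in a space of negative type. There we fix $\varepsilon\in(0,1]$ and set $m=\lceil144K/\varepsilon^2\rceil$ and $\zeta=0$. The candidates are $Y_1,\dots,Y_N$ together with a countable dense subset of $\Omega$, and Step~3 is solved within a factor $1+\varepsilon$. This is possible because an infimum of zero is attained at sample points.

\begin{proposition}[Finite-sample oracle inequality]\label{prop:oracle}
Run Algorithm~\ref{alg:main} with a code of factor $c$ on independent draws from any law $P$. With probability at least $1-\eta$,
\[
P(\hat C)\ge1-\alpha\qquad\text{and}\qquad e_K(\hat C)\le c\,r_K(P,1-\alpha+5u+\zeta).
\]
The version for negative type satisfies the same bound with $c=(1+\varepsilon)^2$.
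\end{proposition}

\section{Theoretical guarantees}\label{sec:theory}

\subsection{The best attainable factor}

\begin{theorem}[Exact threshold]\label{thm:threshold}
Let $\Omega$ be a separable metric space.
\begin{enumerate}
\item[(a)] Every $c>c_\Omega$ is attainable for every $(K,\alpha)$.
\item[(b)] Let $1\le c<c_\Omega$. Then $c$ is not attainable for $(1,\alpha)$ when $\alpha$ is sufficiently small. If $\Omega$ is unbounded, then $c$ is not attainable for any $(K,\alpha)$.
\end{enumerate}
\end{theorem}

In an unbounded space, neither the number of modes nor the mass that may be discarded affects the threshold. The lower bound applies to all procedures, conformal or not, with full knowledge of the space and unlimited computation.

The next theorem evaluates the threshold. An \emph{unlabeled network} is a symmetric real array on $\mathbb N\times\mathbb N$ with finitely many nonzero entries, taken up to relabeling of its nodes. The distance between two networks is the least Frobenius distance over relabelings.

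\begin{theorem}[Values of the inflation constant]\label{thm:values}\leavevmode
\begin{enumerate}
\item[(a)] $c_\Omega=1$ for Hadamard spaces, spaces of negative type, and the Bures--Wasserstein space.
\item[(b)] $c_\Omega=2^{1/q}$ for $\mathcal W_q(\R^k)$ with $k\ge3$ and $1<q\le2$.
\item[(c)] $c_\Omega\ge\sqrt2$ for unlabeled networks.
\item[(d)] $c_\Omega=2$ for $C[0,1]$ under the supremum norm, and for covariance operators on $\ell_2$ under the operator norm.
\end{enumerate}
In {\rm(b)--(d)}, let $c$ be smaller than the stated value, and fix any $n,L\ge1$ and $\delta>0$. There are $r>0$ and finitely many laws, each with a finite support of radius at most $r$, such that every procedure based on $n$ observations satisfies, under one of these laws,
\begin{equation}\label{eq:strong}
\PP\{Y_0\in\hat C,\ e_L(\hat C)\le cr\}\le\delta.
\end{equation}
\end{theorem}

In \eqref{eq:strong}, one ball of radius $r$ would give full coverage. Yet balls of radius $cr$ chosen from the data cover almost nothing, however large $n$ and $L$ were fixed. Parts (a) and (b) also separate three kinds of distributional data. Distributions on the line, and centered Gaussian laws in any dimension, can be predicted without loss. General distributions on $\R^3$ cannot.

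\begin{remark}
The same examples limit point prediction in $\mathcal W_2(\R^3)$. Apply \eqref{eq:strong} to the ball of radius $cr$ around an arbitrary estimator $\hat\omega$. It follows that for every $n$ and $\varepsilon>0$ some nondegenerate law has
\[
\E\,d^2(Y_0,\hat\omega)\ge(2-\varepsilon)\inf_\omega\E\,d^2(Y_0,\omega).
\]
By \eqref{eq:pair} below, the estimator $\hat\omega=Y_1$ achieves the factor $2$. In worst-case relative risk, no estimator of the Wasserstein barycenter improves on a single observation.
\end{remark}

\subsection{Conditional validity and minimax rates}

Now let $(X_i,Y_i)$, $i=0,\dots,2n$, be independent copies of $(X,Y)\in[0,1]^p\times\Omega$, and let $P_x$ be the law of $Y$ given $X=x$.

\begin{assumption}[Covariate density]\label{ass:density}
$X$ has a density bounded below by $f_0>0$.
\end{assumption}

\begin{assumption}[Prokhorov continuity]\label{ass:lipschitz}
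There is a known $\Lambda<\infty$ such that $P_x(C)\le P_{x'}(C^\ell)+\ell$ with $\ell=\Lambda\|x-x'\|_2$, for all $x,x'$ and all Borel sets $C$.
\end{assumption}

Assumption~\ref{ass:lipschitz} allows the conditional laws to be mutually singular or to have atoms. We impose no moment condition and no entropy condition on balls. Call $\hat C$ \emph{$(c,\delta)$-optimal at $x$} if
\[
P_x\{\hat C(x)\}\ge1-\alpha\qquad\text{and}\qquad e_K\{\hat C(x)\}\le(c+\delta)\,r_K(P_x,1-\alpha+\delta)+\delta.
\]

Given $t\in(0,1]$, divide $[0,1]^p$ into equal cubes with side in $[t/2,t]$, and put $\ell=\Lambda\sqrt p\,t$. In each cube, run Algorithm~\ref{alg:main} on the responses with indices $1,\dots,n$ whose covariates fall in that cube, using miscoverage $\alpha-\ell-t$ and $\eta=n^{-2}$. Discard one response if their number is odd, and return $\Omega$ if there are too few. For $x$ in the cube, let $\hat C_0(x)$ be the closed $\ell$-neighborhood of the output. Finally, let $\hat C(x)$ be the split conformal set for the score $d\{y,\hat C_0(x)\}$, calibrated on the other $n$ observations. This last step gives \eqref{eq:marginal} under exchangeability alone.

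\begin{theorem}[Conditional validity and optimal size]\label{thm:conditional}
Suppose Assumptions~\ref{ass:density} and~\ref{ass:lipschitz} hold. For each pair $(c,s)$ in Table~\ref{tab:rates}, take $t=\varepsilon=(\log^2n/n)^{1/(p+s)}$. For $n\ge M$, with probability at least $1-M/n$, the set $\hat C$ is $(c,Mt)$-optimal at every $x$ simultaneously. The constant $M$ depends only on $K,\alpha,p,f_0$ and $\Lambda$.

In an arbitrary separable space, $t$ and the code can be chosen so that $\hat C$ is $(c_\Omega,o(1))$-optimal at every $x$ with probability tending to one, uniformly over the laws that satisfy the assumptions.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Factors and rates in Theorem~\ref{thm:conditional}, with logarithms omitted.}\label{tab:rates}
\begin{tabular}{lccc}
\toprule
Response space & Factor $c$ & $s$ & Rate\\
\midrule
Any separable space & $2$ & $2$ & $n^{-1/(p+2)}$\\
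Hadamard & $1$ & $3$ & $n^{-1/(p+3)}$\\
Negative type & $1$ & $4$ & $n^{-1/(p+4)}$\\
Bures--Wasserstein & $1$ & $4$ & $n^{-1/(p+4)}$\\
$\mathcal W_q(\R^k)$, $1\le q\le2$ & $2^{1/q}$ & $4$ & $n^{-1/(p+4)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Let $K=1$ and $\alpha\le1/4$, and let $(\Omega,s)$ be $(\ell_2,3)$ or $(L^1[0,1],4)$. There is $a_0=a_0(p,\alpha)>0$ such that the following holds for all large $n$. For every procedure based on $n$ observations, some law satisfies Assumptions~\ref{ass:density} and~\ref{ass:lipschitz} with $f_0=\Lambda=1$, and under it the procedure fails to be $(1,a_0n^{-1/(p+s)})$-optimal at $x=0$ with probability at least $1/6$.
\end{theorem}

A single Lipschitz conditional probability is estimated at the rate $n^{-1/(p+2)}$. Relative to this, an arbitrary Hadamard response space costs as much as one additional covariate, and an arbitrary space of negative type costs as much as two.

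\section{Discussion}\label{sec:discussion}

The inflation constant gives a benchmark for the size of prediction sets that needs neither a density nor a volume. It shows, for example, that the loss of ELR sets in Proposition~\ref{prop:elr}(b) can be removed, whereas a loss of the same size in $\mathcal W_2(\R^3)$ is shared by all methods.

The results concern statistical limits. Algorithm~\ref{alg:main} searches exhaustively, and the code in Proposition~\ref{prop:codes}(e) is not constructive. The lower bounds are worst-case statements in which the hard law depends on $n$. For Wasserstein spaces and networks, the objects that we construct have size at least exponential in $n$. We have not determined $c_\Omega$ for $\mathcal W_2(\R^2)$, its exact value for unlabeled networks, or the optimal rates in the last two rows of Table~\ref{tab:rates}.

\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
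\renewcommand{\theHsection}{S.\arabic{section}}
\section*{Supplementary material}

\section{Proof of Proposition~\ref{prop:elr}}

(a) Let $P(C)\ge1-\alpha+\gamma$ and $e_K(C)<r$. Take increasing finite subsets of $C$ with dense union, cover each by $K$ balls of radius $r$, and pass to a limit in $\mathcal H^K$. This covers $C$ by $K$ closed sets $\{h_j\le r\}$, each of diameter at most $2r$. Those with mass below $\beta$ have total mass at most $\gamma$. On the others, $R_\beta\le Q(\cdot,\beta)\le2r$. Hence $C_\beta\subset\{R_\beta\le2r\}$.

Since $R_\beta\ge(1-\varepsilon)Q(\cdot,\varepsilon\beta)$, each closed ball of radius $\rho=2r/(1-\varepsilon)$ centered in $C_\beta$ has mass at least $\varepsilon\beta$. A maximal disjoint family of these balls has at most $L$ members. Every point of $C_\beta$ is within $2\rho$ of one of their centers.

(b) Let $u_0,u_1,\dots$ be orthonormal. Give mass $\beta$ to $u_0$ and mass $(1-\beta)/J$ to each of $u_1,\dots,u_J$. For large $J$ and $1\le j\le J$,
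\[
R_\beta(u_j)=\rho:=\sqrt2\,\{1-(1-\beta)/(J\beta)\}>c.
\]
As $\beta<1-\alpha$, we have $C_\beta=\{R_\beta\le\rho\}$. Since $R_\beta(\omega)\le\|\omega-u_0\|$, this set contains $u_0+\rho u_i$ for every $i\ge1$. Any $k$ of these points have radius $\rho\sqrt{1-1/k}$. By the pigeonhole principle, $e_L(C_\beta)\ge\rho$ for every $L$. \qed

\section{Proof of Proposition~\ref{prop:codes}}

Write $R=\rad(A)$. In (a)--(d), a constant tuple is decoded as its common value, which handles $R=0$. Short tuples are padded by repetition. For (a), any point of $A$ serves as the center.

\subsection*{Part (b): Hadamard spaces}

We adapt the argument of \citet{badoiu2003}. For a finite set $S$, the function $z\mapsto\max_{a\in S}d^2(z,a)$ is strongly convex along geodesics. It has a unique minimizer $z_S$, and
\[
\max_{a\in S}d^2(z,a)\ge\rad(S)^2+d^2(z,z_S)\qquad\text{for all }z;
\]
see \citet{sturm2003}. The code maps $S$ to $z_S$.

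Start from a singleton $S_1\subset A$. While some point of $A$ is farther than $(1+\varepsilon)R$ from $z_{S_k}$, add it to form $S_{k+1}$. Let $\rho_k=\rad(S_k)\le R$ and $w_k=d(z_{S_k},z_{S_{k+1}})$. Then
\[
\rho_{k+1}^2\ge\rho_k^2+w_k^2,\qquad w_k\ge(1+\varepsilon)R-\rho_{k+1}.
\]
Put $v_k=\{(1+\varepsilon)R-\rho_k\}/(2R)\in[\varepsilon/2,1]$. As $\rho_k+\rho_{k+1}\le2R$, we obtain $v_k-v_{k+1}\ge v_{k+1}^2$. Therefore $1/v_{k+1}-1/v_k\ge1/(1+v_{k+1})\ge1/2$. Since $1\le1/v_k\le2/\varepsilon$, the process stops with $k\le4/\varepsilon$.

\subsection*{Part (c): the Bures--Wasserstein space}

Let $\|\cdot\|$ be the Hilbert--Schmidt norm. We use three known facts.
\begin{enumerate}
\item[(F1)] $d(\Sigma,\Sigma')=\inf_U\|\Sigma^{1/2}-\Sigma'^{1/2}U\|$ over unitary $U$ \citep{masarotto2019}.
\item[(F2)] $d^2(\Sigma,\Sigma')$ is the least mean squared distance between centered random elements with these covariances, Gaussian or not \citep{gelbrich1990}. Mixing couplings shows that $d^2$ is convex under linear averaging of operators. Coupling through a common white noise shows that $d(FF^*,GG^*)\le\|F-G\|$.
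\item[(F3)] $\||F|-|G|\|\le\sqrt2\|F-G\|$, where $|F|=(F^*F)^{1/2}$ \citep{araki1981}. With (F1), this gives $d(\Sigma,\Sigma')\le\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\sqrt2\,d(\Sigma,\Sigma')$.
\end{enumerate}

\emph{Step 1: a good center lies below an average of few points.} This step is related to the domination of the Wasserstein mean by the arithmetic mean \citep{bhatia2019}. Align every $a\in A$ with a nearly optimal center. By (F1), this gives factors $F_a$ with $F_aF_a^*=a$ that lie in a Hilbert--Schmidt ball of radius $(1+\varepsilon)R$. Their Hilbert circumcenter $z$ is a convex combination of them.

Draw $k=\lceil\varepsilon^{-2}\rceil$ factors independently with the weights of this combination. Their average has mean squared distance at most $(1+\varepsilon)^2R^2/k$ from $z$. Hence there are $b_1,\dots,b_k\in A$ such that $F=k^{-1}\sum_iF_{b_i}$ satisfies $\|F-F_a\|\le(1+\varepsilon)^2R$ for all $a\in A$. Put
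\[
\Sigma_*=FF^*,\qquad\Sigma_0=k^{-1}\sum_ib_i.
\]
The Cauchy--Schwarz inequality gives $\Sigma_*\preceq\Sigma_0$. By (F2), $d(a,\Sigma_*)\le(1+3\varepsilon)R$ on $A$.

The alignments cannot be recovered from $b_1,\dots,b_k$, so $\Sigma_*$ is not available to the decoder. We use only the bound $\Sigma_0$.

\emph{Step 2: strong convexity below $\Sigma_0$.} Let $\Psi(\Sigma)=\|\Sigma^{1/2}-\Sigma_0^{1/2}\|^2$. For $0\preceq\Sigma,\Sigma'\preceq\Sigma_0$, put
\[
G=\{(\Sigma+\Sigma')/2\}^{1/2},\qquad H=(\Sigma^{1/2}+\Sigma'^{1/2})/2.
\]
Then $G^2-H^2=(\Sigma^{1/2}-\Sigma'^{1/2})^2/4\succeq0$. The square root is operator monotone, so $\Sigma_0^{1/2}\succeq G\succeq H$. Consequently
\begin{align}
\frac{\Psi(\Sigma)+\Psi(\Sigma')}2-\Psi\Big(\frac{\Sigma+\Sigma'}2\Big)
&=2\tr\{\Sigma_0^{1/2}(G-H)\}\notag\\
&\ge\tr\{(G+H)(G-H)\}=\tfrac14\|\Sigma^{1/2}-\Sigma'^{1/2}\|^2.\label{eq:convex}
\end{align}

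\emph{Step 3: few constraints suffice.} Let $D=\diam(A)$, and let $l$ be the least integer with $t:=l\varepsilon D\ge(1+3\varepsilon)R$. Then $t\le5D$ and $l\le5/\varepsilon\le N$. For $S\subset A$, the set
\[
\mathcal C_S=\{\Sigma:0\preceq\Sigma\preceq\Sigma_0,\ d(a,\Sigma)\le t\text{ for all }a\in S\}
\]
is convex and contains $\Sigma_*$. By \eqref{eq:convex}, the square roots of a minimizing sequence for $\Psi$ on $\mathcal C_S$ form a Cauchy sequence. The constraints pass to the limit, so there is a unique minimizer $\Sigma_S$. By (F3) and (F2),
\[
0\le\Psi(\Sigma_S)\le\Psi(\Sigma_*)\le2d^2(\Sigma_*,\Sigma_0)\le\frac2k\sum_id^2(\Sigma_*,b_i)\le2t^2\le50D^2.
\]

Start from a singleton $S$. While some $a\in A$ has $d(a,\Sigma_S)>t+\varepsilon D$, replace $S$ by $S'=S\cup\{a\}$. Then $d(\Sigma_S,\Sigma_{S'})>\varepsilon D$. The midpoint of $\Sigma_S$ and $\Sigma_{S'}$ lies in $\mathcal C_S$, so \eqref{eq:convex} and (F3) give $\Psi(\Sigma_{S'})-\Psi(\Sigma_S)>\varepsilon^2D^2/2$. There are thus at most $100/\varepsilon^2$ steps. At the end, all of $A$ is within $t+\varepsilon D\le(1+7\varepsilon)R$ of $\Sigma_S$.

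The tuple lists $b_1,\dots,b_k$, two points at distance $D$, and the final set $S$. From these, $\Phi_l$ computes $\Sigma_S$. It returns an arbitrary fixed point when the constraints are infeasible.

\subsection*{Part (d): Wasserstein spaces}

For $1\le q\le2$, any probability vector $\pi$ on a finite set $A\subset\mathcal W_q(\R^k)$, and any $\omega\in\mathcal W_q(\R^k)$,
\begin{equation}\label{eq:pair}
\sum_{a,b}\pi_a\pi_b\,d^q(a,b)\le2\sum_a\pi_a\,d^q(a,\omega).
\end{equation}
This inequality is known; compare \citet{andoni2018}. To prove it, glue optimal couplings to obtain $\xi\sim\omega$ and $\xi_a\sim a$ on one probability space. The kernel $\|x-x'\|_2^q$ is conditionally negative definite. Applying this to the signed measure $\sum_a\pi_a\delta_{\xi_a}-\delta_\xi$ gives
\[
\sum_{a,b}\pi_a\pi_b\|\xi_a-\xi_b\|_2^q\le2\sum_a\pi_a\|\xi_a-\xi\|_2^q,
\]
and \eqref{eq:pair} follows on taking expectations.

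The left side of \eqref{eq:pair} is therefore at most $2R^q$ for every $\pi$. By von Neumann's minimax theorem, some $\pi^*$ satisfies $\sum_b\pi^*_bd^q(a,b)\le2R^q$ for all $a\in A$. Draw $b_1,\dots,b_m$ independently from $\pi^*$, and let $\omega$ be their equally weighted mixture. Then $d^q(a,\omega)\le m^{-1}\sum_id^q(a,b_i)$, and each term lies in $[0,4R^q]$. By Hoeffding's inequality, this average exceeds $(2+\varepsilon)R^q$ with probability at most $e^{-m\varepsilon^2/8}$. If $m>8\varepsilon^{-2}\log N$, some draw works for all $a\in A$. The code maps a tuple to its mixture, and $(2+\varepsilon)^{1/q}\le2^{1/q}+\varepsilon$.

\subsection*{Part (e): general spaces}

We use a leave-one-out game in the spirit of \citet{haussler1994}. Choose $c_0\in(c_\Omega,c)$ and $m$ with $\Delta_m(c_0)\le\zeta/4$ and $2/(m+1)\le\zeta/4$. Let $\Omega_0$ be an enumerated countable dense subset of $\Omega$. The Markov kernels $\kappa$ from $\Omega_0^m$ to $\mathcal H$ form a convex set, which is compact in the product of weak topologies.

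For $a\in\Omega_0^{m+1}$, let $(Z_0,\dots,Z_m)$ be a uniformly random ordering of $a$, draw $h\sim\kappa(Z_1,\dots,Z_m)$, and put
\[
\mathcal L(\kappa,a)=\PP\{h(Z_0)>c_0\rad(a)\}.
\]
This loss is affine in $\kappa$. It is lower semicontinuous because $\{h:h(y)>t\}$ is open. If $a$ is drawn from a finitely supported law $\mu$, then $Z$ is admissible in \eqref{eq:Delta}. Choosing a best center for each value of $(Z_1,\dots,Z_m)$ gives $\min_\kappa\int\mathcal L(\kappa,a)\,\mathrm d\mu(a)\le\zeta/4$. For a loss that is affine in both arguments and lower semicontinuous in a compact one, the minimum and supremum may be exchanged \citep{fan1953}. Hence a single $\kappa$ has $\mathcal L(\kappa,a)\le\zeta/4$ for all $a$.

We extend $\kappa$ to $\Omega^m$. Fix $\theta>0$ with $c_0+2(c_0+1)\theta\le c$. Given a tuple of diameter $D>0$, replace each entry by the first point of $\Omega_0$ within distance $\theta D$, and apply $\kappa$. Given a constant tuple, return its value. This defines a Borel kernel $\bar\kappa$.

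Let $a\in\Omega^{m+1}$ have diameter $D>0$, and let $\tilde a$ be its rounding at precision $\theta D$. For all but at most two choices of the omitted entry, the remaining entries still have diameter $D$ and are rounded as in $\tilde a$. Also, $h(\tilde a_i)\le c_0\rad(\tilde a)$ implies
\[
h(a_i)\le c_0\{\rad(a)+\theta D\}+\theta D\le c\rad(a).
\]
Thus, for a random ordering $Z$ of $a$ and $h\sim\bar\kappa(Z_1,\dots,Z_m)$, we have $\PP\{h(Z_0)>c\rad(a)\}\le\zeta/2$. This also holds for constant $a$.

Average this bound over independent uniform draws $a_0,\dots,a_m$ from $A$. It follows that for some $b\in A^m$, the expected fraction of $A$ on which $h\sim\bar\kappa(b)$ exceeds $cR$ is at most $\zeta/2$. By Markov's inequality, this fraction is at most $\zeta$ with probability at least $1/2$. Let $\Phi_1(b),\dots,\Phi_N(b)$ be independent draws from $\bar\kappa(b)$. \qed

\section{Proof of Proposition~\ref{prop:oracle}}

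Running a learner on all subsamples and then selecting among the outputs is a standard device; see \citet{hopkins2022}. We may assume $5u+\zeta\le\alpha$. Then $N\ge25\lambda$ and $Km/N\le u$. Put $\tau=1-\alpha$, and let $P_N$ be the empirical law of the first half of the sample.

By the Dvoretzky--Kiefer--Wolfowitz inequality, outside an event of probability $2e^{-2\lambda}$, the empirical distribution function of $\hat g$ on the second half is uniformly within $u$ of its distribution function under $P$. In that case $P(\hat C)\ge\tau$. This finishes the proof if the oracle radius is infinite.

Otherwise, fix $r>r_K(P,\tau+5u+\zeta)$ and a set $C$ with $P(C)\ge\tau+5u+\zeta$ and $e_K(C)<r$. With probability at least $1-e^{-2\lambda}$, we have $P_N(C)\ge\tau+4u+\zeta$. The sample points in $C$ split into at most $K$ groups of radius below $r$. Apply the code property to each group. Outside a further event of probability $K2^{-N}$, some function $g$ in Step~3 has $P_N(g\le cr)\ge\tau+4u$. The same then holds for $\hat g$.

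Step~3 involves at most $N^{K(m+1)}$ choices of labels and indices. For a fixed choice, condition on the auxiliary randomness and on the at most $Km$ observations used. Hoeffding's inequality for the other observations gives
\begin{equation}\label{eq:general}
P(g\le cr)\ge P_N(g\le cr)-2u
\end{equation}
outside an event of probability $e^{-2\lambda}$. After a union bound, $P(\hat g\le cr)\ge\tau+2u$, and therefore $\hat t\le cr$. The total failure probability is at most
\[
(3+N^{K(m+1)})e^{-2\lambda}+K2^{-N}\le\eta.
\]
The algorithm does not depend on $r$, so we may let $r$ decrease to the oracle radius. Then \eqref{eq:sublevel} gives the result.

For negative type, the same reasoning gives $P_N(\hat g\le r')\ge\tau+4u$ with $r'=(1+\varepsilon)r$. We need a replacement for \eqref{eq:general}. Write $e^{-d(y,\omega)/r'}=\langle\varphi(y),\varphi(\omega)\rangle$ with unit vectors in a Hilbert space. Let $\psi$ equal $0$ below $e^{-1-\varepsilon}$, equal $1$ above $e^{-1}$, and be linear in between. It is $(6/\varepsilon)$-Lipschitz. For $g=\min_jd(\cdot,\omega_j)$, the function
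\[
f(y)=\min\Big\{1,\sum_{j\le K}\psi\big(\langle\varphi(y),\varphi(\omega_j)\rangle\big)\Big\}
\]
lies between the indicators of $\{g\le r'\}$ and $\{g\le(1+\varepsilon)r'\}$. Linear functionals of norm at most one have Rademacher complexity at most $N^{-1/2}$ on unit vectors. Two applications of the contraction inequality bound the complexity of the functions $f$ by $6K/(\varepsilon\sqrt N)$. Symmetrization and the bounded differences inequality now give
\[
\sup_f(P_Nf-Pf)\le12K/(\varepsilon\sqrt N)+u\le2u
\]
outside an event of probability $e^{-2\lambda}$. Hence $P\{\hat g\le(1+\varepsilon)^2r\}\ge\tau+2u$, and we conclude as before. \qed

\section{Proof of Theorem~\ref{thm:threshold}}

(a) Use Proposition~\ref{prop:codes}(e) with $\zeta=\gamma/2$, and take $N$ so large that $5u\le\gamma/2$ in Proposition~\ref{prop:oracle}.

(b) Fix $c'\in(c,c_\Omega)$ and let $\delta_0=\inf_m\Delta_m(c')>0$. Given $n$, choose $m$ with $n/(m+1)\le\delta_0/8$. Choose an exchangeable vector $Z=(Z_0,\dots,Z_m)$, with entries in a finite set $A$, for which the expectation in \eqref{eq:Delta} at $c'$ exceeds $7\delta_0/8$. Let $P_Z$ be the empirical law of $Z$, and let $I$ be an independent uniform index. We claim that every set $T\subset A$ computed from $n$ draws from $P_Z$ and independent randomness satisfies
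\begin{equation}\label{eq:claim}
\PP\{Z_I\in T,\ \rad(T)\le c\rad(Z)\}<1-3\delta_0/4.
\end{equation}

To see this, assign to each $T$ a point $\omega(T)$ within $(c'/c)\rad(T)$ of all its members. The event in \eqref{eq:claim} implies $d\{Z_I,\omega(T)\}\le c'\rad(Z)$. Generate the draws through independent uniform indices. With probability at least $7/8$, none of them equals $I$. Given such indices, $\omega(T)$ is a randomized function of $(Z_j)_{j\ne I}$. By exchangeability and the choice of $Z$, the last inequality then fails with probability above $7\delta_0/8$. As $(7/8)^2>3/4$, the claim follows.

Suppose $c$ is attainable for $(1,\alpha)$ with $\alpha\le\delta_0/2$. Take a procedure for $\gamma=\alpha$ and $\eta=\delta_0/4$, and choose $Z$ for its sample size. Run it on $P_Z$ and put $T=\hat C\cap A$. Since $r_1(P_Z,1)\le\rad(Z)$, the probability in \eqref{eq:claim} is at least $1-\eta-\alpha\ge1-3\delta_0/4$. This is a contradiction.

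Now let $\Omega$ be unbounded, and suppose $c$ is attainable for some $(K,\alpha)$. Choose $\gamma\le\alpha$ so small that $\tau=1-\alpha+\gamma$ satisfies $K\gamma/\tau\le\delta_0/2$. Take a procedure for this $\gamma$ and $\eta=\delta_0/4$, and choose $Z$ as before. Let $J>2K^2/\tau$. Pick points $b_1,\dots,b_{K-1},o_1,\dots,o_J$ at distance more than $2c\diam(A)$ from $A$ and from one another, and put
\[
P=\frac\tau K\Big(P_Z+\sum_{k<K}\delta_{b_k}\Big)+\frac{1-\tau}J\sum_{j\le J}\delta_{o_j}.
\]
A sample from $P$ can be simulated from a sample from $P_Z$, and $r_K(P,\tau)\le\rad(Z)$.

When \eqref{eq:attain} holds, the trace of $\hat C$ on $A$ and the added points splits into at most $K$ nonempty parts of radius at most $c\rad(Z)$. Each part lies in $A$ or is a single added point. If $\hat C$ missed $A$ or some $b_k$, we would have
\[
P(\hat C)\le\tau-\tau/K+K/J<\tau-\tau/(2K)\le1-\alpha.
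\]
So exactly one part lies in $A$, and $\hat C$ contains no $o_j$. Then $T=\hat C\cap A$ satisfies $\rad(T)\le c\rad(Z)$ and $P_Z(T)\ge1-K\gamma/\tau\ge1-\delta_0/2$. This again contradicts \eqref{eq:claim}. \qed

\section{Proof of Theorem~\ref{thm:values}}

\emph{Upper bounds.} For fixed $\varepsilon$, we have $u\to0$ as $N\to\infty$ in each of Proposition~\ref{prop:codes}(a)--(d), and also for negative type. By Proposition~\ref{prop:oracle}, every factor above the value stated in (a), (b) or (d) is attainable for all $(K,\alpha)$. Theorem~\ref{thm:threshold}(b) then bounds $c_\Omega$ by that value.

\emph{Reduction of the lower bounds.} If $c$ is attainable for $(1,1/2)$, then taking $\eta=1/2$ makes the probability in \eqref{eq:strong} at least $1/4$ for $L=1$, some $n$, and all the laws concerned. By Theorem~\ref{thm:threshold}(a), it therefore suffices to prove \eqref{eq:strong}.

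We shall find $r>0$, $t>cr$ and $k_0<\infty$ with the following property. For all $m,J\ge2$ there are points $y_{i,a}\in\Omega$, indexed by $i\le m$ and $a\le J$, such that
\begin{enumerate}
\item[(i)] $\rad(y_{1,x_1},\dots,y_{m,x_m})\le r$ for every $x\in\{1,\dots,J\}^m$;
\item[(ii)] for each $i$, every ball of radius $t$ in $\Omega$ contains $y_{i,a}$ for at most $k_0$ values of $a$.
\end{enumerate}
Given these points, draw $x$ uniformly and let $Y_j=y_{I_j,x_{I_j}}$ for independent uniform indices $I_0,\dots,I_n$. If $I_0\notin\{I_1,\dots,I_n\}$, then $x_{I_0}$ is uniform given $I_0$ and $\hat C$. If also $e_L(\hat C)\le cr$, then by (ii) the set $\hat C$ contains $y_{I_0,a}$ for at most $Lk_0$ values of $a$. The probability in \eqref{eq:strong}, averaged over $x$, is thus at most $n/m+Lk_0/J$. This is below $\delta$ for large $m$ and $J$.

\emph{Construction for {\rm(d)}.} Give $\R^{m\times J}$ the maximum norm. Let $y_{i,a}$ have entry $2$ at $(i,a)$, entry $-2$ elsewhere in row $i$, and zeros in the other rows. The point $\frac12\sum_iy_{i,x_i}$ is at distance $1$ from each $y_{i,x_i}$, while $\|y_{i,a}-y_{i,a'}\|_\infty=4$ for $a\ne a'$. Thus (i) and (ii) hold with $r=k_0=1$ and any $t\in(c,2)$, in every space that contains this configuration. It embeds in $C[0,1]$ through functions with disjoint supports. After adding $2$ to all entries, it embeds among diagonal covariance operators.

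\emph{Construction for {\rm(b)}.} Let $\Gamma$ be the bipartite graph on the pairs $(i,a)$ and the words $x\in\{1,\dots,J\}^m$, in which $x$ is joined to $(i,x_i)$ for every $i$. It is connected. For $a\ne a'$, the vertices $(i,a)$ and $(i,a')$ have no common neighbor, so their graph distance $d_\Gamma$ is at least $4$.

\citet{andoni2018} prove that, for $q>1$, $\varepsilon>0$ and every finite metric space $(V,\rho)$, the space $(V,\rho^{1/q})$ embeds in $\mathcal W_q(\R^3)$ with distortion at most $1+\varepsilon$. After a dilation, this gives points $y_v\in\mathcal W_q(\R^k)$, one for each vertex of $\Gamma$, with
\begin{equation}\label{eq:embed}
d_\Gamma(v,w)^{1/q}\le d(y_v,y_w)\le(1+\varepsilon)\,d_\Gamma(v,w)^{1/q}.
\end{equation}
Take $r=1+\varepsilon$, with $\varepsilon$ and $t$ chosen so that $cr<t<2^{1/q}$. The center $y_x$ gives (i). Suppose a ball of radius $t$, with any center in $\Omega$, contains $k'$ of the points $y_{i,1},\dots,y_{i,J}$. Then \eqref{eq:pair} with uniform weights gives $4(1-1/k')\le2t^q$. So (ii) holds with $k_0=(1-t^q/2)^{-1}$.

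\emph{Construction for {\rm(c)}.} Inequality \eqref{eq:pair} holds for networks with $q=2$: align each network with $\omega$ and use the Euclidean inequality. It remains to obtain \eqref{eq:embed} with $q=2$. We combine a quotient of the discrete cube, as in \citet{khot2006}, with a parity construction in the style of \citet{cai1992}.

Number the edges of $\Gamma$ as $e=1,\dots,E$. Let $\mathcal Z\subset\mathbb F_2^E$ be the space of edge sets in which all degrees are even. Build a network $B$ with two nodes $(e,0)$ and $(e,1)$ for each $e$, and one node for each $z\in\mathcal Z$. Put a loop of weight $e$ at both $(e,0)$ and $(e,1)$, and join $z$ to $(e,z_e)$ with weight $e$.

The loops force every automorphism of $B$ to preserve each pair $\{(e,0),(e,1)\}$. If it swaps the pairs indexed by $\sigma\in\mathbb F_2^E$, it must send $z$ to $z+\sigma$. So the possible swap patterns are exactly the $\sigma\in\mathcal Z$.

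For a vertex $v$ of $\Gamma$, let $\xi^v\in\mathbb F_2^E$ be the edge set of a path from a fixed root to $v$. Let $D_v$ consist of loops of weight $1/\sqrt2$ at the nodes $(e,\xi^v_e)$, and put $y_v=WB+D_v$. For large $W$, an optimal relabeling between $y_v$ and $y_w$ preserves $B$. Hence
\[
d^2(y_v,y_w)=\min_{\sigma\in\mathcal Z}|\xi^v+\xi^w+\sigma|,
\]
where $|\cdot|$ counts edges. For $v\ne w$, the minimum runs over all edge sets whose vertices of odd degree are exactly $v$ and $w$. The smallest such set is a shortest path, so the minimum is $d_\Gamma(v,w)$. \qed

\section{Proof of Theorem~\ref{thm:conditional}}

Constants in this proof depend only on $K,\alpha,p,f_0$ and $\Lambda$. For large $n$ there are at most $n$ cubes, and $nt^p\ge\log^2n$. By Chernoff's inequality, with probability $1-O(1/n)$ every cube has $N\gtrsim nt^p$. In particular $N\ge5/\varepsilon$. Given the cube memberships, the responses in a cube are independent draws from a mixture $\bar P$ of the laws $P_{x'}$ over that cube.

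In each row of Table~\ref{tab:rates}, the factor is at most $c+7t$, the slack is zero, and $m\lesssim t^{2-s}\log n$. Therefore
\[
u^2\lesssim\frac{t^{2-s}\log^2n}{nt^p}=t^2.
\]
By Proposition~\ref{prop:oracle} and a union bound, with probability $1-O(1/n)$ the output $\tilde C$ in every cube satisfies
\[
\bar P(\tilde C)\ge1-\alpha+\ell+t,\qquad e_K(\tilde C)\le(c+7t)\,r_K(\bar P,1-\alpha+\ell+t+5u).
\]

For $x$ in the cube, averaging Assumption~\ref{ass:lipschitz} gives $\bar P(C)\le P_x(C^\ell)+\ell$ and $P_x(C)\le\bar P(C^\ell)+\ell$ for all Borel $C$. The first inequality yields $P_x\{\hat C_0(x)\}\ge1-\alpha+t$. The second yields $r_K(\bar P,\tau)\le r_K(P_x,\tau+\ell)+\ell$ for all $\tau$. As $e_K\{\hat C_0(x)\}\le e_K(\tilde C)+\ell$, the set $\hat C_0$ is $(c,Mt)$-optimal at every $x$.

Given such a training sample, each calibration score is zero with probability at least $1-\alpha+t$. Since $nt^2\ge\log^2n$, Hoeffding's inequality shows that at least $\lceil(1-\alpha)(n+1)\rceil$ scores vanish with probability $1-O(1/n)$. The conformal cutoff is then zero, and $\hat C=\hat C_0$ because $\hat C_0(x)$ is closed.

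For the last assertion, fix a small $t$ and use the code of Proposition~\ref{prop:codes}(e) with factor $c_\Omega+t$ and slack $t$. Its length is fixed, so $u\le t$ for large $n$. The argument above gives $(c_\Omega,Mt)$-optimality with probability tending to one, uniformly over the laws. Now let $t$ decrease to zero sufficiently slowly. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Let $\delta=a_0n^{-1/(p+s)}$. We first find $m\asymp\delta^{2-s}$ linearly independent unit vectors $u_j$ such that
\begin{equation}\label{eq:gadget}
\rad(0,\sigma_1u_1,\dots,\sigma_mu_m)\le1-2\delta\qquad\text{for all }\sigma\in\{\pm1\}^m.
\end{equation}
In $\ell_2$, take $m=\lfloor1/(4\delta)\rfloor$ orthonormal vectors. The point $m^{-1}\sum_j\sigma_ju_j$ has norm $m^{-1/2}$ and is at distance $\sqrt{1-1/m}\le1-2\delta$ from each $\sigma_ju_j$. In $L^1[0,1]$, take $m=\lfloor1/(64\delta^2)\rfloor$ Rademacher functions and $z=\frac12\operatorname{sign}(\sum_j\sigma_ju_j)$. Then $\|z\|_1\le1/2$. Symmetry and Khintchine's inequality give
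\[
\|\sigma_ju_j-z\|_1=1-\frac1{2m}\Big\|\sum_iu_i\Big\|_1\le1-\frac1{4\sqrt m}\le1-2\delta.
\]

Put $\theta=2\delta/\alpha$, which is at most $1/2$ for large $n$. Put $a=\alpha/(1-\theta/2)\le1/3$ and $\theta(x)=(\theta-\|x\|_2)_+$. Let $X$ be uniform, and define
\[
P_x^\sigma\{0\}=1-2a,\qquad P_x^\sigma\{\pm u_j\}=\frac am\{1\pm\sigma_j\theta(x)\}.
\]
These laws are $1$-Lipschitz in total variation, so both assumptions hold. At $x=0$, the set in \eqref{eq:gadget} has mass $1-a(1-\theta)=1-\alpha+a\theta/2\ge1-\alpha+\delta$.

Let $\hat\sigma_j=1$ if $u_j\in\hat C(0)$, and $\hat\sigma_j=-1$ otherwise. Suppose $\hat C$ is $(1,\delta)$-optimal at $0$. Then $e_1\{\hat C(0)\}\le(1+\delta)(1-2\delta)+\delta<1$. So $\hat C(0)$ contains no pair $\pm u_j$, and it omits every $-\hat\sigma_ju_j$. The coverage requirement gives
\[
a\Big(1-\frac\theta m\sum_j\sigma_j\hat\sigma_j\Big)\le\alpha=a(1-\theta/2).
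\]
Thus $\hat\sigma$ differs from $\sigma$ in at most $m/4$ coordinates.

If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback--Leibler divergence between the two sample laws is
\[
\frac{2an}m\,\E\Big[\theta(X)\log\frac{1+\theta(X)}{1-\theta(X)}\Big]\le\frac{2n\theta^{p+2}}m\lesssim n\delta^{p+s}=a_0^{p+s}.
\]
Choose $a_0$ so that this is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. For uniform $\sigma$, each coordinate of $\hat\sigma$ is therefore wrong with probability at least $3/8$. It follows that more than $m/4$ coordinates are wrong with probability at least $(3/8-1/4)/(3/4)=1/6$. Some fixed $\sigma$ has the same property. \qed

\begin{thebibliography}{99}
\small

\bibitem[Alon et~al.(2003)]{alon2003}
N.~Alon, S.~Dar, M.~Parnas, and D.~Ron. Testing of clustering. \emph{SIAM Journal on Discrete Mathematics}, 16, 2003.

\bibitem[Andoni et~al.(2018)]{andoni2018}
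A.~Andoni, A.~Naor, and O.~Neiman. Snowflake universality of Wasserstein spaces. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 51, 2018.

\bibitem[Araki and Yamagami(1981)]{araki1981}
H.~Araki and S.~Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Communications in Mathematical Physics}, 81, 1981.

\bibitem[B\u{a}doiu and Clarkson(2003)]{badoiu2003}
M.~B\u{a}doiu and K.~L. Clarkson. Smaller core-sets for balls. In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2003.

\bibitem[Ben-David et~al.(2019)]{bendavid2019}
S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff. Learnability can be undecidable. \emph{Nature Machine Intelligence}, 1, 2019.

\bibitem[Bhatia et~al.(2019)]{bhatia2019}
R.~Bhatia, T.~Jain, and Y.~Lim. On the Bures--Wasserstein distance between positive definite matrices. \emph{Expositiones Mathematicae}, 37, 2019.

\bibitem[Cai et~al.(1992)]{cai1992}
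J.-Y. Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.

\bibitem[Chazal et~al.(2011)]{chazal2011}
F.~Chazal, D.~Cohen-Steiner, and Q.~M\'erigot. Geometric inference for probability measures. \emph{Foundations of Computational Mathematics}, 11, 2011.

\bibitem[Ding(2020)]{ding2020}
H.~Ding. A sub-linear time framework for geometric optimization with outliers in high dimensions. In \emph{European Symposium on Algorithms}, 2020.

\bibitem[Fan(1953)]{fan1953}
K.~Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39, 1953.

\bibitem[Gao et~al.(2025)]{gao2025}
C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025.

\bibitem[Gelbrich(1990)]{gelbrich1990}
M.~Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Mathematische Nachrichten}, 147, 1990.

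\bibitem[Haussler et~al.(1994)]{haussler1994}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115, 1994.

\bibitem[Hopkins et~al.(2022)]{hopkins2022}
M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. In \emph{Conference on Learning Theory}, 2022.

\bibitem[Lei and Wasserman(2014)]{lei2014}
J.~Lei and L.~Wasserman. Distribution-free prediction bands for non-parametric regression. \emph{Journal of the Royal Statistical Society, Series B}, 76, 2014.

\bibitem[Lei et~al.(2013)]{lei2013}
J.~Lei, J.~Robins, and L.~Wasserman. Distribution-free prediction sets. \emph{Journal of the American Statistical Association}, 108, 2013.

\bibitem[Littlestone and Warmuth(1986)]{littlestone1986}
N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

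\bibitem[Lugosi and Matabuena(2025)]{lugosi2025}
G.~Lugosi and M.~Matabuena. Conformal and kNN predictive uncertainty quantification algorithms in metric spaces. arXiv:2507.15741, 2025.

\bibitem[Masarotto et~al.(2019)]{masarotto2019}
V.~Masarotto, V.~M. Panaretos, and Y.~Zemel. Procrustes metrics on covariance operators and optimal transportation of Gaussian processes. \emph{Sankhya A}, 81, 2019.

\bibitem[Posner et~al.(1967)]{posner1967}
E.~C. Posner, E.~R. Rodemich, and H.~Rumsey. Epsilon entropy of stochastic processes. \emph{Annals of Mathematical Statistics}, 38, 1967.

\bibitem[Qiu et~al.(2026)]{qiu2026}
R.~Qiu, F.~Yao, and Z.~Yu. Metric conformal prediction via the conditional expected local radius. arXiv:2610.31336, 2026.

\bibitem[Scott and Nowak(2006)]{scott2006}
C.~D. Scott and R.~D. Nowak. Learning minimum volume sets. \emph{Journal of Machine Learning Research}, 7, 2006.

\bibitem[Sturm(2003)]{sturm2003}
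K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemporary Mathematics}, 338, 2003.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Zhou and M\"uller(2025)]{zhou2025}
H.~Zhou and H.-G. M\"uller. Conformal inference for random objects. \emph{Annals of Statistics}, 2025. arXiv:2405.00294.

\end{thebibliography}

\end{document}
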